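# Distributed Economic Dispatch With Arbitrary Convex Costs: Bit Complexity Without a Condition Number

Claude

*Autonomous unpublished manuscript*

***Abstract*— Linearly convergent quantized dispatch algorithms usually assume strongly convex smooth costs, and their bit counts grow with the condition number. We show that both restrictions can be removed. Consider $n$ agents with continuous convex costs and compact convex operating sets, coupled by $m$ balance constraints. Bounds on power and price are known. The network is a fixed strongly connected digraph of diameter $D$, with reliable links and given spanning trees. A deterministic algorithm reaches normalized accuracy $\varepsilon$ in cost and balance with $O(m(m\log(2mD)+\log\log 4n)\log(m/\varepsilon))$ bits per agent. On a star, $O(m^2\log(2m)\log(m/\varepsilon))$ bits per link suffice. For $m=1$, a second algorithm uses $O(\log(2D)\log(1/\varepsilon))$ bits per agent, and with one-bit messages it converges linearly at a rate that depends on $D$ alone. For small $\varepsilon$, identical quadratic costs already force deterministic algorithms to send $\Omega(m\log(1/\varepsilon))$ bits per agent on average. The bounds are therefore optimal up to a constant factor on stars for each fixed $m$, and on digraphs of bounded diameter for $m=1$. Local computation is not counted.**

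***Note to Practitioners*—Block offers, capacity limits, ramp limits and storage all violate the curvature conditions behind gradient-based dispatch. The guarantees below need no such conditions, so a communication budget can be fixed without knowing the shape of the cost curves. The algorithms use a designated root agent and a common start. Their constants have not been optimized.**

***Index Terms*— Communication complexity, cutting-plane method, distributed economic dispatch, limited bandwidth, quantization.**

## I. Introduction

Economic dispatch divides a demand among generators at the least total cost. When the generators solve this problem over digital links, the basic question is how many bits an accurate dispatch requires.

Shi, Sun and Mu [1] seek exact linear convergence on digraphs for non-quadratic costs. They combine a push-pull iteration, a shrinking quantizer, and a surplus variable that stops rounding errors from accumulating. Their analysis assumes strong convexity and smoothness, and their parameters depend on the condition number $\kappa$ and on the network. The linear rates in [2], [3] rest on similar curvature assumptions, and the recent low-bit scheme [4] also assumes strong convexity. For merely convex costs, the quantized method [5] converges sublinearly to a neighborhood of the optimum. Price bisection [6] does not depend on $\kappa$, but each of its $\log(1/\varepsilon)$ sign tests may need $\log(1/\varepsilon)$ digits.

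The dual of dispatch is the minimization of a sum of $n$ private convex functions of $m$ variables. Tsitsiklis and Luo [7] studied its communication complexity for two parties. They obtained $O(m^2\log(1/\varepsilon)\log(m/\varepsilon))$ bits in general and $O(\log(1/\varepsilon))$ bits for $m=1$; see also [8] for the scalar two-party case. Vempala, Wang and Woodruff [9] minimize a public linear function over an intersection of private convex sets with $O(m^2\log m\log(m/\varepsilon))$ bits per link. Reducing a sum to that form raises the dimension to $m+n$. Ghadiri *et al.* [10] treat sums in the blackboard model, with messages of full word length. Alistarh and Korhonen [11] use $O(m\kappa\log\kappa\log(m/\varepsilon))$ bits per link for strongly convex smooth sums, and they leave the true dependence on $\kappa$ open. To our knowledge, no earlier deterministic bound for general convex sums is linear in $\log(1/\varepsilon)$ with a per-link constant free of both $n$ and $\kappa$.

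This paper gives such a bound. The contributions are as follows.

- Theorem 1 covers all convex costs and any number of balance constraints. It removes the second factor $\log(1/\varepsilon)$ from the bound of [7]. On a star it extends the bound of [9] from intersections to sums, with no dependence on $n$.
- Theorem 2 treats the single-period problem of [1]. On every strongly connected digraph, one-bit messages give a linear rate that is independent of the costs and of the number of agents.
- Theorem 3 is a lower bound for identical quadratic costs. On stars with fixed $m$, and on bounded-diameter digraphs with $m=1$, the hardest convex instances thus need only a constant factor more bits than these quadratic ones.

Several ingredients are borrowed. Center-of-gravity cuts were used for this purpose in [7], and coarsely rounded cut directions in [9]. Gradient differences from an anchor point are familiar from variance reduction [12]. Keeping rounding errors as a surplus follows [1], and the smoothing follows [13]. The lower bound adapts the volume argument of [7], and [11] has a related bound.

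Two ideas are new. First, a gradient change too large for the quantizer is itself turned into a cut. Second, after a long sign test, the next price is chosen so that either outcome repays the cost of that test.

Organization: Section II sets up the model. Section III gives the algorithms and the three theorems. Section IV gives two examples, and Section V concludes. The encoding lemmas are proved in the Appendix.

Notations: Logarithms are to base 2. The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$. Constants hidden by $O(\cdot)$ are absolute.

## II. Preliminaries

### A. Graph Theory

*Assumption 1:* The digraph is fixed and strongly connected, with $n\ge2$ agents and diameter $D$. Links are reliable and synchronous. Each agent knows $n$, $D$, and its place in two shortest-path trees, one directed toward agent 1 (the root) and one directed away from it.

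The trees depend only on the graph, and their construction is not counted. Parents and children refer to the first tree. Let $S_i$ consist of agent $i$ and its descendants. Each agent lies in at most $D$ of the sets $S_i$ with $i\ne1$.

In a *sweep*, each agent $i\neq1$ sends a word to its parent after hearing from its children. The root then announces a word along the second tree. Each agent broadcasts at most two words per sweep. With $b$-bit words and one-bit messages, a sweep takes at most $2Db$ rounds.

We count the bits that each agent broadcasts. On a *star*, whose root is linked both ways to every other agent, we also consider private messages and count the bits per link in both directions. This is the coordinator model of [9], [11]. In both models, the bits sent so far determine who sends next, so silence carries no information.

### B. Problem Formulation

The dispatch problem is

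$$
f^*=\min\Big\{\sum_{i=1}^n f_i(x_i):\ \sum_{i=1}^n(x_i-d_i)=0,\ x_i\in X_i\subset\mathbb R^m\Big\}.\tag{1}
$$

Only agent $i$ knows $f_i$, $X_i$ and $d_i$. The problem in [1] has $m=1$.

*Assumption 2:* Each $X_i$ is compact and convex, and $f_i$ is convex and continuous on $X_i$. Problem (1) has a solution $x^*$ and a multiplier $\lambda^*$, meaning that $x_i^*$ minimizes $f_i(x)-\langle\lambda^*,x\rangle$ over $X_i$ for every $i$. Bounds on power and price are known, and units are chosen so that $\|x-d_i\|\le1$ on $X_i$ and $\|\lambda^*\|\le1/2$.

Each agent outputs its own $x_i\in X_i$. The error is

$$
E(x)=\frac1n\Big(\sum_i f_i(x_i)-f^*+\Big\|\sum_i(x_i-d_i)\Big\|\Big).
$$

If the costs are $\omega$-strongly convex with $\omega\ge0$, the definition of $\lambda^*$ gives

$$
nE(x)\ge\frac12\Big\|\sum_i(x_i-d_i)\Big\|+\frac\omega2\sum_i\|x_i-x_i^*\|^2.\tag{2}
$$

Thus $E(x)\le\varepsilon$ bounds the imbalance by $2n\varepsilon$ and the absolute cost error by $n\varepsilon$. Throughout, $0<\varepsilon\le1/2$.

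### C. Lagrange Multiplier Method

Define

$$
g_i(\lambda)=\max_{x\in X_i}\Big\{\langle\lambda,x-d_i\rangle-f_i(x)-\frac\varepsilon2\|x-d_i\|^2\Big\}.
$$

Let $x_i(\lambda)$ be the maximizer and put $y_i(\lambda)=x_i(\lambda)-d_i$. Then $g_i$ is convex, $\nabla g_i=y_i$, $\|y_i\|\le1$, and $y_i$ is $1/\varepsilon$-Lipschitz [13]. Write $g=\sum_i g_i$, $y=\sum_i y_i$ and $g^*=\min_{\mathbb B}g$.

*Lemma 1:* Let $r\in\mathbb B$. If $g(r)\le g^*+n\varepsilon^3/32$ or $\|y(r)\|\le n\varepsilon/4$, then $E(x(r))\le\varepsilon$. If $m=1$, then $y$ has a zero in $[-1,1]$.

*Proof:* Put $\Gamma=\|y(r)\|+\langle r,y(r)\rangle$. We have $\sum_i f_i(x_i(r))\le\langle r,y(r)\rangle-g(r)$. Inserting $x^*$ in the definition of $g$ gives $-g(r)\le f^*+n\varepsilon/2$. Hence $E(x(r))\le\varepsilon/2+\Gamma/n$, and it suffices to show $\Gamma\le n\varepsilon/2$.

This is immediate if $\|y(r)\|\le n\varepsilon/4$. Otherwise, move a fraction $t$ of the way from $r$ to $-y(r)/\|y(r)\|$. Smoothness gives $g^*\le g(r)-t\Gamma+2nt^2/\varepsilon$, and $t=\varepsilon^2/8$ yields the claim.

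For $m=1$, the point $x_i^*$ is the maximizer at the price $\lambda^*+\varepsilon(x_i^*-d_i)\in[-1,1]$. Since $y_i$ is nondecreasing, $y_i(-1)\le x_i^*-d_i\le y_i(1)$. Now sum over $i$ and use continuity. □

For a convex body $P\subset\mathbb R^m$, define the norm

$$
|v|_P=\max_{\mu,\mu'\in P}\langle v,\mu-\mu'\rangle .
$$

It can only decrease when $P$ shrinks.

*Lemma 2:* Let $\lambda$ be the centroid of $P$.

1. If $|c|_P=1$, the set $\{\mu\in P:\langle c,\mu-\lambda\rangle\le1/(10m)\}$ has at most $3/4$ of the volume of $P$.
2. There are $2m$ linear functionals $\sigma$ with $|v|_P/m\le\max_\sigma\sigma(v)\le|v|_P$ for all $v$.
3. For $0<\eta\le1$, the unit ball and unit sphere of a $k$-dimensional normed space contain $\eta$-nets of size at most $(3/\eta)^k$.

*Proof:* By Grünbaum's theorem [14], a half-space whose boundary passes through $\lambda$ contains at most $1-1/e$ of the volume. Consider the two cones joining the largest section orthogonal to $c$ to the two extreme points of $P$ in the direction $c$. They show that the density of $\langle c,\cdot\rangle$ under the uniform law on $P$ is at most $m$. The extra slab therefore adds at most $1/10$, which proves 1).

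Auerbach's lemma [15] gives a basis of unit vectors whose coordinate functionals have norm one. These functionals and their negatives prove 2). Part 3) is the usual volume bound. □

## III. Algorithm Development

### A. Algorithm Design

All agents know a body $P$ of candidate prices, an anchor price $r$, and an error level $H$. Agent $i$ also holds a surplus $s_i\in\mathbb R^m$. Put

$$
A=160m^2,\qquad \gamma=\frac1{160m},\qquad \delta=\frac{1}{10^{5}m^{4}}.
$$

To *collect* vectors $u_i$ means that the root obtains a vector $c$, and each agent $i\neq 1$ keeps a remainder $e_i$, with $\sum_i u_i=c+\sum_{i\ne1}e_i$. Nets and functionals are chosen from $P$ by a common fixed rule.

**Algorithm 1 (target $\xi\in(0,1/2]$).** Start with $P=\mathbb B$, $r=0$, $H=2n$ and $s_i=y_i(0)$. Repeat the following steps until $H\le n\xi$, and then output $r$.

1. Let $\lambda$ be the centroid of $P$, and write $|\cdot|=|\cdot|_P$. Agent $i$ computes $v_i=y_i(\lambda)-y_i(r)$. It shortens $v_i$ to $w_i=\alpha_iv_i$, where $\alpha_i\in[0,1]$ and $|w_i|=\min\{|v_i|,\theta_i\}$. The thresholds $\theta_i$ are specified in the Appendix.
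2. The *type* of agent $i$ is a functional $\sigma$ from Lemma 2 that maximizes $\sigma(w_i)$. Let $W_\sigma$ be the sum of $|w_i|$ over agents of type $\sigma$, and let $W=\sum_\sigma W_\sigma$. Collect the vector $(W_\sigma)\in\mathbb R^{2m}$, obtaining $(\hat W_\sigma)$.
3. If $\max_\sigma\hat W_\sigma\ge AH$, the root announces a maximizing $\sigma$. Collect the $w_i$ of that type, obtaining $c$, and *cut with* $c$.
4. Otherwise, collect the vectors $s_i+v_i$, obtaining $c$. If $|c|>H/4$, cut with $c$. If not, *move the anchor*: set $r=\lambda$, $s_1=c$, $s_i=e_i$ for $i\ne1$, and halve $H$.

To cut with $c$, the root announces a point $\hat c$ of a net of the unit sphere of $|\cdot|$ with $|\hat c-c/|c||\le1/(20m)$. This takes $O(m\log 2m)$ bits. All agents then replace $P$ by

$$
P\cap\{\mu:\langle\hat c,\mu-\lambda\rangle\le1/(10m)\}.
$$

A cut leaves $r$, $H$ and all $s_i$ unchanged.

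*Remark 1:* Under capacity limits the responses $y_i$ are bounded, so $g_i$ cannot be strongly convex on all of $\mathbb R^m$. An argument through dual strong convexity, as in [1, Lemma 3], is therefore unavailable. In Algorithm 1, large changes in the responses lead to a cut in Step 3. The surplus is updated only when these changes are small.

### B. Optimality Proof

The encoding must meet two conditions. Remainders are measured in the $\ell_1$ norm in Step 2 and in $|\cdot|$ in Steps 3 and 4.

- **(C1)** If $W\le3mAH$, then $w_i=v_i$ for every $i$.
- **(C2)** In each of Steps 2 and 3, the norms of the remainders sum to at most $\delta(2H+W)$. The same holds in Step 4 if $W\le3mAH$.

*Lemma 3:* Suppose $\sum_i|s_i|\le H$ at the start of each iteration. Then (C1) and (C2) can be met with either of the following costs.

1. Under Assumption 1, each iteration uses $O(1)$ sweeps with words of $O(m\log(2mD)+\log\log4n)$ bits.
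2. On a star, the first $T$ iterations use $O(Tm\log 2m)$ bits on each link.

*Proof:* See Appendix A. □

*Lemma 4:* Let $L_H=\{\mu\in\mathbb B:g(\mu)\le g^*+\gamma H\}$. Algorithm 1 maintains

$$
\sum_i s_i=y(r),\qquad \sum_i|s_i|_P\le H,\tag{3}
$$

$$
\langle y(r),\mu-r\rangle\ge-H\quad\text{for all }\mu\in P,\tag{4}
$$

$$
L_H\subset P.\tag{5}
$$

*Proof:* These statements hold initially. Assume them at the start of an iteration, and put $M=\max\{AH,\max_\sigma\hat W_\sigma\}$. By (C2), $W\le2mM+\delta(2H+W)$. Hence

$$
2H+W\le3mM,\qquad \zeta:=\delta(2H+W)\le\frac{M}{30000m^3}.\tag{6}
$$

A cut preserves (3) and (4), because it only shrinks $P$. It preserves (5) provided that

$$
\langle c,\mu-\lambda\rangle\le\frac{|c|}{20m}\quad\text{for all }\mu\in L_H.\tag{7}
$$

Indeed, replacing $c/|c|$ by $\hat c$ adds at most $1/(20m)$, since $\mu,\lambda\in P$.

*Step 3.* Consider the nonnegative convex functions

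$$
\Delta_i(\mu)=g_i(\mu)-g_i(r)-\langle y_i(r),\mu-r\rangle .
$$

For $\mu\in L_H$, (4) and (5) give $\sum_i\Delta_i(\mu)\le\gamma H+H\le2H$. The gradient of $\Delta_i$ at $\lambda$ is $v_i$, so

$$
\langle v_i,\mu-\lambda\rangle\le\Delta_i(\mu)-\Delta_i(\lambda)\le\Delta_i(\mu).
$$

Since $\alpha_i\in[0,1]$ and $\Delta_i\ge0$, the same bound holds for $w_i$. Let $w$ be the sum of the $w_i$ of the announced type $\sigma$. Then

$$
\langle w,\mu-\lambda\rangle\le2H\quad\text{for all }\mu\in L_H.\tag{8}
$$

Vectors of one type cannot cancel: $|w|\ge\sigma(w)\ge W_\sigma/m\ge(M-\zeta)/m$. As $|c-w|\le\zeta$, (6) gives $|c|\ge M/(2m)$. Together with (8) and $H\le M/A$, this yields

$$
\langle c,\mu-\lambda\rangle\le\frac{M}{80m^2}+\zeta\le\frac{M}{40m^2}\le\frac{|c|}{20m},
$$

which is (7).

*Step 4.* Now $M=AH$, so (6) gives $W\le3mAH$ and $\zeta\le\gamma H$. By (3), the collected vectors sum to $y(\lambda)$. Hence $|c-y(\lambda)|\le\gamma H$.

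For $\mu\in L_H$, convexity gives $\langle y(\lambda),\mu-\lambda\rangle\le g(\mu)-g(\lambda)\le\gamma H$. If $|c|>H/4$, then

$$
\langle c,\mu-\lambda\rangle\le2\gamma H=\frac{H}{80m}\le\frac{|c|}{20m},
$$

which is again (7).

If $|c|\le H/4$, the new surpluses sum to $y(\lambda)$, and their norms sum to at most $H/4+\gamma H\le H/2$. This proves (3) for the new state. It also proves (4), because the new anchor lies in $P$. Halving $H$ shrinks $L_H$, so (5) persists. □

*Theorem 1:* Under Assumptions 1 and 2, Algorithm 1 with $\xi=\varepsilon^3/32$ returns a price $r$ with $E(x(r))\le\varepsilon$.

1. Each agent broadcasts
$$
O\big(m\,(m\log(2mD)+\log\log4n)\,\log(m/\varepsilon)\big)
$$
bits. With one-bit messages, the number of rounds is at most $D$ times this bound.
2. On a star, $O(m^2\log(2m)\log(m/\varepsilon))$ bits per link suffice.

The same bounds, with $\xi$ in place of $\varepsilon$, hold for minimizing over $\mathbb B$, to within $n\xi$, any sum of $n$ private convex functions whose subgradients have norm at most one.

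*Proof:* Let $\mu^*$ minimize $g$ over $\mathbb B$. By (5), $\mu^*\in P$. Convexity and (4) then give $g(r)\le g^*+H$ at all times.

The anchor moves at most $\lceil\log(2/\xi)\rceil$ times. To count the cuts, put $t=\gamma\xi/2$. The function $g$ varies by at most $2n$ on $\mathbb B$. While $H>n\xi$, convexity therefore gives

$$
(1-t)\mu^*+t\,\mathbb B\subset L_H\subset P .
$$

So the volume of $P$ stays at least $t^m\operatorname{vol}(\mathbb B)$. By Lemma 2, there are at most $m\log(1/t)/\log(4/3)$ cuts.

The algorithm thus stops after $O(m\log(m/\xi))$ iterations with $g(r)\le g^*+n\xi$. Lemma 3 gives the bit counts, and Lemma 1 gives the dispatch error. Apart from Lemma 1, the argument uses only that $y_i(\lambda)$ is a subgradient of $g_i$ with norm at most one. This proves the last statement. □

### C. One-Bit Dispatch at a Cost-Independent Rate

The term $\log\log4n$ in Theorem 1 pays for telling a parent how large a value is. For $m=1$ it can be avoided on every digraph.

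The agents share two prices $r,z$ and an integer $k\ge0$. Agent $i$ holds a surplus $s_i$ and a private weight $U_i>0$. Write $U(S)=\sum_{j\in S}U_j$ and $U=U(S_1)$.

The *scale* $\theta_i$ of agent $i\neq1$ is $U_i$ plus the scales of its children, rounded up to an integer power of $2^{1/D}$. The parent of $i$ knows $\theta_i$. The root's scale $\theta_1$ is defined in the same way, without rounding. Each path involves at most $D$ roundings, so

$$
U(S_i)\le\theta_i\le2U(S_i),\qquad \sum_{j\in S_i\setminus\{1\}}\theta_j\le2D\,U(S_i).\tag{9}
$$

Put $q=4D$ and $\rho=q^{-k}$. Agent $i$ is *flagged* at $\lambda$ if $|y_i(\lambda)-y_i(r)|>\rho U_i$. Let $F(\lambda)$ be the total weight of the flagged agents.

*Lemma 5:* If $k\ge1$, one sweep with words of $O(\log2D)$ bits lets the root declare a common price $\lambda$ either *low* or *high*. If it is low, then $F(\lambda)\le2\rho U$. If it is high, then $F(\lambda)\ge\rho^2U$.

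*Proof:* See Appendix B. □

The word length in Lemma 5 does not depend on $k$, however small $\rho$ is.

**Algorithm 2.** Start with $r=-1$, $z=1$, $k=0$, $U_i=2$ and $s_i=y_i(-1)$. The initial scales depend only on the tree and are given with it. Repeat the following stage.

1. *Search.* Set $(r',z')=(r,z)$. If $k=0$, replace $r'$ by the midpoint. Otherwise, do the following $k$ times: apply Lemma 5 at the midpoint of $r'$ and $z'$, and move $r'$ there if it is low, or $z'$ if it is high.
2. *Sign test.* Each agent adds $y_i(r')-y_i(r)$ to $s_i$. The agents then run passes $j=1,2,\dots$, each of which is one sweep.
   - In pass $j$, every agent adds its children's messages to $s_i$. Agent $i\ne1$ sends the multiple of $\theta_iq^{-3j}/(4D)$ nearest to $s_i$ and subtracts it from $s_i$.
   - The pass is *inconclusive* if $|s_1|\le\tau_j:=\theta_1q^{-3j}/4$. If also $\tau_j\le n\varepsilon/8$, stop and output $r'$.
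   - At the first conclusive pass, the root announces the sign $\chi$ of $s_1$. Let $\ell$ be the number of inconclusive passes. Run $k$ more passes without testing.
3. *Update.* If $\chi(z'-r')<0$, replace $(r,z)$ by $(r',z')$. Otherwise, each agent not flagged at $r'$ multiplies $U_i$ by $\rho$, and then $(r,z)$ is replaced by $(r',r)$. Recompute the scales and replace $k$ by $\max\{0,\ell-k\}$. If $|z-r|\theta_1\le n\varepsilon^3/16$, stop and output $r$.

*Lemma 6:* At the start of each stage, the following statements hold.

1. The function $y$ has a zero between $r$ and $z$, and $|y_i(z)-y_i(r)|\le U_i$ for all $i$.
2. $\sum_i s_i=y(r)$, and $|s_i|\le U_i+\theta_i/D$ for $i\ne1$.
3. $|y(r)|\le q^{-3k}U$.

A completed stage multiplies $|z-r|U$ by at most $(3/4)^{\max\{1,k\}}$. It costs as much as $O(1+k+\ell)$ sweeps with words of $O(\log2D)$ bits.

*Proof:* Statement 1) holds initially by Lemma 1, and 2) is clear. When $k=0$, statement 3) follows from 1). Assume all three at the start of a stage.

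*Search.* All $y_i$ are nondecreasing, so their changes from $r$ to $\lambda$ have a common sign. At a high price $\lambda$,

$$
|y(\lambda)-y(r)|\ge\rho F(\lambda)\ge\rho^3U\ge|y(r)|.
$$

The price $\lambda$ lies between $r$ and $z$, so $y$ has a zero between $r$ and $\lambda$. After the search there is therefore a zero between $r$ and $z'$. If $k\ge1$, then $r'$ is low or equal to $r$, so $F(r')\le2\rho U$.

*Sign test.* Passes preserve $\sum_i s_i=y(r')$. After pass $j$,

$$
|s_i|\le\frac{\theta_iq^{-3j}}{8D}\quad(i\ne1),\qquad \sum_{i\ne1}|s_i|\le\frac{q^{-3j}U}{4}\le\tau_j,\tag{10}
$$

where the second bound uses (9). A conclusive pass therefore gives the true sign of $y(r')$, which is nonzero. An inconclusive pass gives $|y(r')|\le2\tau_j\le q^{-3j}U$. Hence

$$
|y(r')|\le q^{-3\ell}U,\tag{11}
$$

where the case $\ell=0$ follows from 1).

The message of agent $i$ equals the decrease of the total surplus in $S_i$ during the pass. Before pass 1, that total is at most $4\theta_i$ in magnitude, by 1), 2) and (9). After pass $j$ it is at most $\theta_iq^{-3j}/4$. So each message encodes an integer of magnitude at most $20Dq^3$, which takes $O(\log2D)$ bits.

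*Update.* If $\chi(z'-r')<0$, a zero lies between $r'$ and $z'$. The weights remain valid, and the interval has shrunk by the factor $2^{-\max\{1,k\}}$.

Otherwise a zero lies between $r$ and $r'$. The reduced weights are valid by the definition of a flag. For $k=0$, the interval has been halved and the weights are unchanged. For $k\ge1$, the new total weight is at most

$$
\rho U+F(r')\le3\rho U\le(3/4)^kU .
$$

This proves 1) and the contraction.

No weight falls by more than the factor $\rho$. By (9), each scale changes by a factor in $[\rho/2,2]$, so its new exponent can be sent in $O(1+k)$ words. At least $k+1$ passes were run, so (10) gives $|s_i|\le\theta_i^{\rm new}/D$. This proves 2).

If $\ell>k$, then (11) gives $|y(r')|\le q^{k-3\ell}U^{\rm new}\le q^{-3(\ell-k)}U^{\rm new}$. If $\ell\le k$, the new index is zero. This proves 3).

Finally, the stage uses $k$ search sweeps, $\ell+1+k$ passes, and the update of the scales. □

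*Theorem 2:* Let $m=1$, and let Assumptions 1 and 2 hold. Algorithm 2 returns a price $r$ with $E(x(r))\le\varepsilon$, and each agent broadcasts $O(\log(2D)\log(1/\varepsilon))$ bits. Moreover, there is a deterministic algorithm with one-bit messages whose dispatch after $t$ rounds satisfies

$$
E(x(t))\le2\cdot2^{-c_0t/(D\log2D)}\qquad(t\ge0),\tag{12}
$$

where $c_0>0$ is an absolute constant.

*Proof:* If the algorithm stops in Step 2, then $|y(r')|\le2\tau_j\le n\varepsilon/4$. If it stops in Step 3, then $U\le n\varepsilon/4$ or $|z-r|\le\varepsilon^2/4$. Either alternative gives $|y(r)|\le n\varepsilon/4$, the second because $y$ is $n/\varepsilon$-Lipschitz. Lemma 1 then applies.

Let $k_p$ and $\ell_p$ be the indices of stage $p$. The product $|z-r|U$ starts at $4n$. By (9), it exceeds $n\varepsilon^3/32$ at the start of every stage. Lemma 6 shows that there is a last stage $T$ and that

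$$
\sum_{p<T}\max\{1,k_p\}\le\log_{4/3}(128/\varepsilon^3).
$$

Since $\tau_j\le nq^{-3j}$, each sign test has $O(\log(1/\varepsilon))$ inconclusive passes. Hence $\ell_T$ and $k_T$ are $O(\log(1/\varepsilon))$. For $p<T$ we have $\ell_p\le k_p+k_{p+1}$. The total cost is therefore $O(\log(1/\varepsilon))$ sweeps with words of $O(\log2D)$ bits.

For (12), run Algorithm 2 successively with $\varepsilon=2^{-2^j}$ for $j=0,1,\dots$, and hold the latest output. Until the first run ends, each agent outputs a minimizer of $f_i$ on $X_i$, so that $E\le1$. Run $j$ takes $O(2^jD\log2D)$ rounds. Summing these durations gives (12). □

*Remark 2:* If the costs are strongly convex, (2) turns (12) into linear convergence of $x(t)$ to $x^*$. The curvature then affects only the prefactor.

### D. Lower Bound

*Theorem 3:* Let $f_i(x)=\|x\|^2/2$ and $X_i=\mathbb B/2$ for all $i$. On any network, a deterministic algorithm that achieves $E\le\varepsilon$ for all demands $d_i\in\mathbb B/2$ sends, in the worst case, at least

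$$
\frac m2\Big\lfloor\frac n2\Big\rfloor\log\frac1{144\varepsilon}
$$

bits in total.

*Proof:* Here $x_i^*=\lambda^*=\bar d$, the mean demand, so Assumption 2 holds. Let $h=\lfloor n/2\rfloor$. Fix $d_i=0$ for $i>h$, and let the other demands vary.

The inputs that produce a given sequence of transmitted bits form a product $C_1\times\dots\times C_h$. This is because each bit depends only on the sender's input and on earlier bits.

On such a product, the outputs of the agents $i>h$ are fixed. By (2), their mean is within $2\sqrt\varepsilon$ of $\bar d$. Hence $C_1+\dots+C_h$ lies in a closed ball of radius $2n\sqrt\varepsilon$. This remains true after we replace the $C_i$ by their closures. The Brunn–Minkowski inequality [16] gives

$$
\sum_{i\le h}\operatorname{vol}(C_i)^{1/m}\le2n\sqrt\varepsilon\,\operatorname{vol}(\mathbb B)^{1/m}.
$$

By the inequality of arithmetic and geometric means and $n\le3h$, the product has volume at most $(6\sqrt\varepsilon)^{mh}\operatorname{vol}(\mathbb B)^h$. The products cover a set of volume $2^{-mh}\operatorname{vol}(\mathbb B)^h$. So there are at least $(12\sqrt\varepsilon)^{-mh}$ distinct bit sequences, and the bound follows. □

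For $\varepsilon\le10^{-3}$, Theorems 1–3 determine the worst-case deterministic bit complexity in two settings. It is $\Theta(\log(1/\varepsilon))$ per link on a star for each fixed $m$. It is $\Theta(\log(1/\varepsilon))$ per agent on digraphs of bounded diameter for $m=1$. The constants are independent of $n$ and of the costs.

## IV. Examples

The following examples verify Assumption 2 for two models outside the scope of [1]. They are analytical, and no simulations are reported.

*Example 1 (block offers):* Let $m=1$, $X_i=[0,R]$ and $d_i\in[0,R]$. Let each $f_i$ be convex and piecewise linear, with slopes in $[0,\Lambda]$. A multiplier exists in $[0,\Lambda]$. Measuring power in units of $R$ and price in units of $2\Lambda$ gives Assumption 2. On a two-way control hierarchy of depth three, $D\le6$. The rate in (12) is then the same for any number of generators and any number of blocks per offer.

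*Example 2 (multi-period dispatch):* Let $m$ be the number of periods, and let the compact convex sets $X_i$ encode capacity, ramping and storage limits. Suppose each $f_i$ is continuous and convex and varies by at most $C$ on $X_i$. Suppose also that every total demand within distance $n\eta$ of $\sum_i d_i$ can be met. The optimal cost is a convex function of total demand, and it varies by at most $nC$ on this ball. It therefore has a subgradient of norm at most $C/\eta$ at the center, and this subgradient is a multiplier. Theorem 1 applies after rescaling. The margin $\eta$ enters the bit count only inside the logarithm.

## V. Conclusion

With known bounds on power and price, distributed dispatch needs no curvature to converge linearly at a finite data rate, and its bit complexity need not depend on a condition number. The bounds are optimal in order on stars with a fixed number of constraints, and for single-period dispatch on digraphs of bounded diameter.

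We have not shown that the remaining factors are necessary. These are $m\log 2m$ on stars, $\log2D$ for one constraint, and the term $\log\log4n$ for several constraints on general digraphs. Unlike the method in [1], our algorithms need a root and spanning trees, and they need a prescribed initial state. Algorithm 1 also computes centroids, which is practical only for small $m$.

## Appendix

### A. Proof of Lemma 3

*Part 1).* Take $\theta_i=4mAH$. An agent with $w_i\neq v_i$ has $|w_i|=4mAH$, so (C1) holds.

Each collection involves vectors $u_i$ in a normed space of dimension at most $2m$. In Step 2, $u_i$ is $|w_i|$ times the coordinate vector of the agent's type. In Step 3, $u_i$ is $w_i$ or $0$. In Step 4, under the hypothesis of (C2), $u_i=s_i+w_i$. In all three cases $|u_i|\le4mAH$, and $a:=\sum_i|u_i|\le H+W$.

Let $p_i$ be $u_i$ plus the messages of the children of $i$. Agent $i\ne1$ finds the least integer $j\ge0$ with $|p_i|\le2^jH/n$. It sends $j$ and the point nearest to $p_i$ in a $\delta/(4D)$-net of the unit ball, scaled by $2^jH/n$. It keeps the difference as $e_i$. The root sets $c=p_1$. Then

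$$
|e_i|\le\frac{\delta}{4D}\Big(2|p_i|+\frac Hn\Big),\qquad p_i=\sum_{l\in S_i}u_l-\sum_{l\in S_i\setminus\{i\}}e_l .
$$

Put $e=\sum_{i\neq1}|e_i|$. Each agent lies in at most $D$ sets $S_i$ with $i\ne1$, so $\sum_{i\ne1}|p_i|\le D(a+e)$. Hence

$$
e\le\frac\delta2(a+e+H),\qquad\text{and so}\qquad e\le\delta(a+H)\le\delta(2H+W).
$$

This is (C2).

It remains to bound the word length. We have $|p_i|\le a+e\le9nmAH$, so $j\le\log(18n^2mA)$. The index $j$ takes $O(\log\log4n+\log2m)$ bits. By Lemma 2, the net point takes $O(m\log(2mD))$ bits.

*Part 2).* Each threshold $\theta_i$ is now shared by agent $i$ and the root and is carried between iterations. Initially $\theta_i=2$. Write $\Theta=\sum_i\theta_i$. We maintain $\Theta\le H$ at the start of each iteration.

In Step 1, the root visits all agents in turn, including itself. During the visit to agent $i$, the threshold $\theta_i$ is doubled as long as

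$$
\theta_i<|v_i|+|s_i|\quad\text{and}\quad\Theta\le9mAH .
$$

Each doubling costs one request bit and one reply bit, and ending the visit costs at most two bits. After all visits, $\Theta\le18mAH$. At the end of the iteration, every threshold is divided by $36mA$. This restores $\Theta\le H$, even if $H$ has been halved.

A threshold that was doubled satisfies

$$
\theta_i\le2\min\{\theta_i,|v_i|+|s_i|\}\le2|w_i|+2|s_i| .
$$

The other thresholds sum to at most $H$. So, after the visits,

$$
\Theta\le3H+2W.\tag{13}
$$

If $W\le3mAH$, then (13) gives $\Theta\le9mAH$. No visit was then ended by the budget, and $\theta_i\ge|v_i|+|s_i|$ for every $i$. This proves (C1). It also shows that each vector collected under (C2) satisfies $|u_i|\le\theta_i$.

Agent $i\ne1$ sends the point nearest to $u_i$ in a $\delta/2$-net of the unit ball, scaled by $\theta_i$. This takes $O(m\log2m)$ bits. By (13), the norms of the remainders sum to at most $\delta\Theta/2\le\delta(2H+W)$, which is (C2).

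Finally, we count the doublings of an agent $i\ne1$. We always have $|v_i|\le4$. By induction, $|s_i|\le2$ and $\theta_i\le12$: a threshold doubles only when it is below 6, and a new surplus has norm at most $\delta\theta_i/2$. If $\theta_i$ doubles $N$ times in $T$ iterations, then

$$
2\cdot2^{N}(36mA)^{-T}\le12 .
$$

Hence $N\le3+T\log(36mA)$, and the stated bound follows. □

### B. Proof of Lemma 5

Since $k\ge1$, we have $\rho\le1/(4D)$. Let $F_i$ be the flagged weight in $S_i$.

Each agent adds its own flagged weight to its children's messages. Agent $i\ne1$ rounds the result up to the grid

$$
\{\theta_i\rho^{l/(2D)}:\ l\in\mathbb Z,\ l\le6D\}
$$

and sends the index $l$. Call the rounded value $\hat F_i$, and let $\hat F_1$ be the root's unrounded sum.

Rounding a number $u\ge0$ gives at most $\rho^{-1/(2D)}(u+\rho^3\theta_i)$. Each path involves at most $D$ roundings. By induction along the tree and (9),

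$$
F_i\le\hat F_i\le\rho^{-1/2}\big(F_i+2D\rho^3U(S_i)\big)\le\rho^{-1/2}\big(F_i+\rho^2U(S_i)/2\big).
$$

In particular, $\hat F_i\le2\rho^{-1/2}\theta_i\le\theta_i/\rho$. Thus $-2D\le l\le6D$, and the index takes $O(\log2D)$ bits.

The root declares the price low if $\hat F_1\le\rho\theta_1$. In that case $F(\lambda)\le2\rho U$ by (9). Otherwise,

$$
F(\lambda)\ge\rho^{3/2}U-\rho^2U/2\ge\rho^2U,
$$

because $\rho\le1/4$. □
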